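\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\bx}{\mathbf x}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title[Strong uniqueness with cylindrical inverse square potentials]{The exact threshold for strong uniqueness in Schr\"odinger equations with cylindrical inverse square potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35B60, 35J10; Secondary: 35J75, 35Q41, 35R30}
\keywords{Schr\"odinger equation, cylindrical potential, strong unique continuation, Carleman estimate, best constant}

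\begin{document}

\begin{abstract}
We consider the Schr\"odinger equation with a time-independent, possibly complex potential such that $|V|\le\lambda\operatorname{dist}(\cdot,\Pi)^{-2}$, where $\Pi\subset\R^n$ is a subspace of codimension $k\ge3$. For solutions with $u/\operatorname{dist}(\cdot,\Pi)\in L^2$, we ask whether vanishing to infinite order at one point of $\Pi$, during a time interval, forces $u=0$. If $\Pi$ is a point, this holds for every $\lambda$. If $\dim\Pi\ge1$, it holds for all such potentials if and only if $\lambda\le\frac14$ when $k=3$, and $\lambda\le\frac12\sqrt{(k-1)(k-3)}$ when $k\ge4$. For $k\ge4$, this threshold is strictly below the Hardy constant. The counterexamples are stationary, so the same threshold governs strong unique continuation for the elliptic equation. They can be chosen real if $\dim\Pi\ge2$ or $\lambda>k-3$. We also give an application to an inverse source problem.
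\end{abstract}
\maketitle

\section{Introduction and main results}
An inverse square potential scales like the Laplacian. Its effect therefore persists at arbitrarily small distances, and qualitative properties of the equation may depend on the size of the coupling constant. In models with several particles, such a potential is singular along a whole collision subspace, and it is then called cylindrical.

Let $3\le k\le n$, write $x=(y,z)\in\R^{n-k}\times\R^k$, and set $\Pi:=\{z=0\}$. Let $\Omega\subset\R^n$ be a bounded domain with $0\in\Omega$, let $T>0$, and put $Q:=(0,T)\times\Omega$. We study
\begin{equation}\label{S}
\ii\partial_tu-\Delta u-V(x)u=0,\qquad (t,x)\in Q,
\end{equation}
where $V$ is a measurable complex function satisfying
\begin{equation}\label{V}
|V|\le\frac{\lambda}{|z|^2}.
\end{equation}
By a \emph{solution} we mean a function $u$ with $u/|z|\in L^2(Q)$ that satisfies \eqref{S} in the sense of distributions on $(0,T)\times(\Omega\setminus\Pi)$. No boundary condition is imposed. The integrability assumption is natural in view of the Hardy inequality
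\begin{equation}\label{hardy}
\lambda_\star(k)\int_{\R^n}\frac{|f|^2}{|z|^2}\,dx\le\int_{\R^n}|\nabla f|^2\,dx,\qquad \lambda_\star(k):=\frac{(k-2)^2}{4},
\end{equation}
which holds for $f\in H^1(\R^n)$.

For $V=\lambda/|x|^2$ with $\lambda<\lambda_\star(n)$, Chorfi \cite{Ch} proved that a solution vanishing on $(0,T)\times\omega$ is zero, whatever the nonempty open set $\omega\subset\Omega$. He also indicated an extension to cylindrical and many-body potentials below the Hardy constant. His proof uses a transform of Imanuvilov and Yamamoto \cite{IY}, which leads to an elliptic equation with one more variable. The pole then becomes a line and, as observed in \cite{Ch}, the strong unique continuation theorems of Jerison and Kenig \cite{JK} and of Pan \cite{Pa} no longer apply. For an open set $\omega$ one can go around the singular set, since its complement is connected.

We determine how far this uniqueness result can be improved when only the size \eqref{V} of the potential is retained and $\omega$ is shrunk to a singular point. Thus we assume only that
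\begin{equation}\label{flat}
\int_0^T\!\!\int_{|x|<r}|u|^2\,dx\,dt=O(r^m)\quad\text{as }r\to0^+,\quad\text{for every }m\in\mathbb N.
\end{equation}
For stationary solutions, this amounts to asking whether Pan's theorem extends to cylindrical potentials.

Let us recall what is known about strong unique continuation for $-\Delta-V$ in dimension $n$. It holds for $V\in L^{n/2}_{\rm loc}$ \cite{JK}, and for $|V|\le\lambda/|x|^2$ with any $\lambda$ \cite{Pa}. Wolff \cite{Wo92} showed that it can fail for potentials of large weak $L^{n/2}$ norm. For the inequality $|\Delta w|\le C|x|^{-1}|\nabla w|$, it holds for small $C$ and fails for large $C$; see \cite{AB,Re}. Recent works deal with doubling inequalities for $V\in L^p$, $p>n/2$ \cite{MZ}, and with critical operators on cones \cite{YZZ}.

The weight $|z|^{-2}$ belongs to $L^p_{\rm loc}$ only for $p<k/2$. The results on small Morrey potentials in \cite{CS,Wo90} need $p\ge(n-2)/2$, so they reach at most the case of a line with an unspecified small $\lambda$. The many-body theorem of Garrigue \cite{Ga} covers potentials in $L^p_{\rm loc}(\R^k)$ with $p>\max\{2k/3,2\}$. The work closest to our setting is that of Felli, Ferrero and Terracini \cite{FFT}. Their asymptotic formula gives strong unique continuation for $V=\lambda|z|^{-2}+h$ in the whole range $\lambda<\lambda_\star(k)$, provided that $|h|+|x\cdot\nabla h|\le C|z|^{-2+\varepsilon}$.

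One might therefore expect the threshold for the class \eqref{V} to be infinite, as for a pole, or to be the Hardy constant. It turns out to be
\[
\lambda_c(k):=\begin{cases}\dfrac14,&k=3,\\[2mm]
\dfrac12\sqrt{(k-1)(k-3)},&k\ge4.\end{cases}
\]

\begin{theorem}\label{thm1}
Assume either that $k=n$, or that $k<n$ and $\lambda\le\lambda_c(k)$. Let $V$ satisfy \eqref{V}. Then every solution of \eqref{S} satisfying \eqref{flat} vanishes in $Q$.
\end{theorem}

\begin{theorem}\label{thm2}
Let $3\le k<n$ and $\lambda>\lambda_c(k)$. There exist a potential $V$ satisfying \eqref{V} and a function $w\in C(\R^n)\cap H^1_{\rm loc}(\R^n)$, not identically zero in any neighborhood of $0$, such that
\[
-\Delta w-Vw=0\ \text{ in }\R^n,\qquad w(x)=O(|x|^m)\ \text{ as }x\to0,\ \text{ for every }m\in\mathbb N.
\]
In particular, $u(t,x)=w(x)$ is a nonzero solution of \eqref{S} satisfying \eqref{flat}. If $n-k\ge2$ or $\lambda>k-3$, then $V$ and $w$ can be chosen real.
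\end{theorem}

For $k\ge4$ we have $\lambda_c(k)<\lambda_\star(k)$, and $\lambda_c(k)/\lambda_\star(k)\sim2/k$ as $k\to\infty$. Hence strong uniqueness fails within the subcritical range. It does so for real potentials when $k\ge4$ and $n-k\ge2$, and also when $k\ge5$ and $n-k=1$.

The threshold has a spectral meaning. The potential $\alpha/|z|^2$ displaces the degrees of homogeneous solutions. As $\alpha$ runs over $[-\lambda,\lambda]$, with $\lambda\le\lambda_\star$, each integer degree spreads into a band of length $\sqrt{\lambda_\star+\lambda}-\sqrt{\lambda_\star-\lambda}$. For $k\ge4$, consecutive bands touch exactly when $\lambda=\lambda_c(k)$. For $k=3$, the Hardy constant is reached first. We show that this computation with constant couplings decides the question for all measurable complex potentials, including at the endpoint.

The paper is organized as follows. In Section \ref{sec2}, we prove a Carleman estimate with best constant and deduce the elliptic uniqueness results. Theorem \ref{thm2} is proved in Section \ref{sec3}. In Section \ref{sec4}, we prove Theorem \ref{thm1} and apply both theorems to an inverse source problem.

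\section{Strong uniqueness for an elliptic equation with a cylindrical potential}\label{sec2}

\subsection*{Notations}
Let $d\ge1$, $k\ge3$, $N=d+k$, and $\bx=(y,z)\in\R^d\times\R^k$. We keep the notation $\Pi=\{z=0\}$, write $\lambda_c=\lambda_c(k)$, and denote by $B_r$ the ball $\{|\bx|<r\}$. Points of $\Sp:=\Sp^{N-1}$ are written $\theta=(\theta_y,\theta_z)$. Unlabelled norms and inner products are those of $L^2$.

We set $A:=-\Delta_{\Sp}+(N-2)^2/4$. If $\bx=r\theta$, $r=e^{-s}$ and $w=r^{-(N-2)/2}v(s,\theta)$, then
\begin{equation}\label{polar}
r^{(N+2)/2}\Delta w=(\partial_s^2-A)v.
\end{equation}
For $\ell\in\mathbb N_0$, let
\[
\nu:=\frac{k-2}{2},\qquad \nu_\ell(\alpha):=\sqrt{(\ell+\nu)^2-\alpha},\qquad \nu_\pm:=\sqrt{\nu^2\pm\lambda_c}.
\]
Since $\nu_\ell(\alpha)-\ell-\nu=-\alpha/(\nu_\ell(\alpha)+\ell+\nu)$, we see that for $\alpha<\nu^2$,
\begin{equation}\label{between}
\nu_\ell(\alpha)-\ell\ \text{ lies between }\nu\text{ and }\nu_0(\alpha).
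\end{equation}
If $k\ge4$, then $\nu^2=\lambda_c^2+\frac14$ and $\nu_\pm=\lambda_c\pm\frac12$. If $k=3$, then $\nu_-=0$ and $\nu_+=1/\sqrt2$. In both cases,
\begin{equation}\label{gap}
\nu_-<\nu<\nu_+\le\nu_-+1.
\end{equation}

\subsection{A Carleman estimate with best constant}
We start with the harmonic oscillator $H:=-\Delta+|\bx|^2$ on $L^2(\R^N)$. Resolvent bounds with inverse distance weights go back to Kato and Yajima \cite{KY}, and the oscillator is a familiar tool for Carleman estimates; see \cite{Es}. Here we use the periodicity of its flow to pass from real to complex energies with no loss in the constant.

\begin{proposition}\label{res}
Let $\mathcal E:=2\nu_-+d+2\Z$. If $\re\zeta\in\mathcal E$, then
\[
\lambda_c\big\||z|^{-1}f\big\|\le\big\||z|(H-\zeta)f\big\|\qquad\text{for all }f\in D(H).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: real energies.} Let $\mathcal F$ be the form domain of $H$, and let $W\colon\mathcal F\to L^2$ be multiplication by $|z|^{-1}$. For real $\alpha$ with $|\alpha|<\lambda_c\le\nu^2$, Hardy's inequality shows that $H_\alpha:=H-\alpha W^*W$ is defined by a closed form on $\mathcal F$. Separation of variables, with Hermite functions in $y$, spherical harmonics in $z/|z|$ and Laguerre functions in $|z|$, shows that its spectrum consists of the numbers
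\[
(2j+d)+2\big(2q+1+\nu_\ell(\alpha)\big),\qquad j,q,\ell\in\mathbb N_0.
\]
By \eqref{between} and \eqref{gap}, we have $\nu_-<\nu_\ell(\alpha)-\ell<\nu_-+1$. Hence this spectrum does not meet $\mathcal E$.

For $E\in\mathcal E$, the operator $K:=W(H-E)^{-1}W^*$ is therefore bounded and self-adjoint. For all these $\alpha$, the operator $1-\alpha K$ has the bounded inverse $1+\alpha W(H_\alpha-E)^{-1}W^*$. Thus $\|K\|\le1/\lambda_c$, and
\begin{equation}\label{real}
\lambda_c\,|\langle(H-E)^{-1}g,g\rangle|\le\big\||z|g\big\|^2,\qquad E\in\mathcal E,\quad g,\ |z|g\in L^2.
\end{equation}

\emph{Step 2: adding a time variable.} Both $H$ and $|z|$ commute with $\bx\mapsto-\bx$. We may therefore work in the subspace $\mathcal H$ of even, or of odd, functions. There the spectrum of $H$ lies in $E_0+4\Z$, with $E_0=N$ or $E_0=N+2$. Let $I=(0,\pi/2)$, and define bounded operators on $L^2(I;\mathcal H)$ by
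\begin{align*}
(\mathcal AF)(t)&=\frac{\ii}{2}\int_I\operatorname{sgn}(t-t')\,e^{-\ii(t-t')H}F(t')\,dt',\\
(\mathcal BF)(t)&=\frac12\int_Ie^{-\ii(t-t')H}F(t')\,dt'.
\end{align*}
Then $\mathcal A$ is self-adjoint and $\mathcal B\ge0$. For $\zeta\notin E_0+4\Z$, set $c(\zeta):=\cot\frac{\pi(E_0-\zeta)}4$. We claim that
\begin{equation}\label{id}
(\mathcal A+c(\zeta)\mathcal B)(e^{-\ii\zeta t}g)=e^{-\ii\zeta t}(H-\zeta)^{-1}g,\qquad g\in\mathcal H.
\end{equation}
It suffices to check this when $Hg=E'g$. With $\delta=E'-\zeta$ and $b=e^{\ii\pi\delta/2}$, we have $c(\zeta)=\ii(b+1)/(b-1)$ and
\[
\mathcal A(e^{-\ii\zeta t}g)=e^{-\ii E't}\,\frac{2e^{\ii\delta t}-1-b}{2\delta}\,g,\qquad
\mathcal B(e^{-\ii\zeta t}g)=e^{-\ii E't}\,\frac{b-1}{2\ii\delta}\,g,
\]
which gives \eqref{id}.

For $E\in\mathcal E$, the functions $e^{-\ii(E+4j)t}$, $j\in\Z$, form an orthogonal basis of $L^2(I)$. Moreover, $E+4j\in\mathcal E$ and $c(E+4j)=c(E)$. Expanding in this basis and using \eqref{real} and \eqref{id}, we obtain
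\begin{equation}\label{two}
|\langle(\mathcal A+c(E)\mathcal B)F,F\rangle|\le\lambda_c^{-1}\big\||z|F\big\|^2
\end{equation}
whenever $F$ and $|z|F$ belong to $L^2(I;\mathcal H)$.

\emph{Step 3: complex energies.} Let $E=\re\zeta\in\mathcal E$ and $\vartheta=\pi(E_0-E)/4$. By \eqref{gap}, $\sin2\vartheta\ne0$. Put $c_0=\cot2\vartheta$ and $r_0=1/|\sin2\vartheta|$. The numbers $c(E)=\cot\vartheta$ and $c(E+2)=-\tan\vartheta$ are $c_0\pm r_0$, in some order. Also, $c(\zeta)=\cot(\vartheta+\ii\eta)$ for some real $\eta$, so that
\begin{equation}\label{circle}
|c(\zeta)-c_0|=\left|\frac{\sin(\vartheta-\ii\eta)}{\sin(\vartheta+\ii\eta)\sin2\vartheta}\right|=r_0.
\end{equation}
We now pass from the two ends of a diameter to the whole circle, in the spirit of norm-preserving extensions \cite{DKW}. Let $\mathcal M=\mathcal A+c_0\mathcal B$. Inequality \eqref{two} for $E$ and $E+2$ gives
\[
|\langle\mathcal MF,F\rangle|\le\mathfrak p(F):=\lambda_c^{-1}\big\||z|F\big\|^2-r_0\langle\mathcal BF,F\rangle.
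\]
By polarization and the parallelogram law, $2\re\langle\mathcal MF,G\rangle\le\mathfrak p(F)+\mathfrak p(G)$. Since $\mathcal B\ge0$, we also have $2|\langle\mathcal BF,G\rangle|\le\langle\mathcal BF,F\rangle+\langle\mathcal BG,G\rangle$. Together with \eqref{circle}, this yields
\[
2\lambda_c\re\langle(\mathcal A+c(\zeta)\mathcal B)F,G\rangle\le\big\||z|F\big\|^2+\big\||z|G\big\|^2.
\]

Let $g=(H-\zeta)f$, where we may assume $|z|g\in L^2$, and let $h=\lambda_cf/(|z|^2+\varepsilon)$. Take $F=e^{-\ii\zeta t}g$ and $G=e^{-\ii\zeta t}h$, use \eqref{id}, and divide by $\int_I|e^{-\ii\zeta t}|^2dt$. We get
\[
2\lambda_c^2\int\frac{|f|^2}{|z|^2+\varepsilon}\le\big\||z|g\big\|^2+\lambda_c^2\int\frac{|f|^2}{|z|^2+\varepsilon}.
\]
The result follows as $\varepsilon\to0^+$.
\end{proof}

\begin{proposition}\label{carl}
Let $\tau=\nu_-+\frac d2+j$, where $j\ge3$ is an integer. Then
\begin{equation}\label{C}
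\lambda_c\big\||\bx|^{-\tau}|z|^{-1}w\big\|\le\big\||\bx|^{-\tau}|z|\,\Delta w\big\|\qquad\text{for all }w\in C_0^\infty(\R^N\setminus\{0\}).
\end{equation}
\end{proposition}

\begin{proof}
Let $\re\mu=\tau$, $\gamma=\mu-\frac{N-2}2$ and $\psi\in C^\infty(\Sp)$. Since $\re\gamma=j+\nu_--\nu>2$, the function $f=e^{-r^2/2}r^\gamma\psi(\theta)$ belongs to $D(H)$. A direct computation gives
\[
(H-2\mu-2)f=e^{-r^2/2}r^{\gamma-2}(A-\mu^2)\psi.
\]
As $2\tau+2\in\mathcal E$, Proposition \ref{res} applies. The radial integrals on its two sides coincide, and therefore
\[
\lambda_c\big\||\theta_z|^{-1}\psi\big\|_{L^2(\Sp)}\le\big\||\theta_z|(A-\mu^2)\psi\big\|_{L^2(\Sp)}.
\]
We apply this to $\psi=\int_\R e^{\mu s}v(s,\cdot)\,ds$, with $v$ as in \eqref{polar}, and integrate the square in $\operatorname{Im}\mu$. Plancherel's theorem gives \eqref{C}.
\end{proof}

\subsection{Uniqueness from a point}
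Let $D\subset\R^N$ be a bounded domain containing $0$, and let $V$ satisfy \eqref{V} in $D$. We consider
\begin{equation}\label{E}
-\Delta w-Vw=0\ \text{ in }D\setminus\Pi,\qquad w/|z|\in L^2(D).
\end{equation}
On the connected set $D\setminus\Pi$ the potential is locally bounded. Hence $w\in H^2_{\rm loc}(D\setminus\Pi)$, and $w=0$ as soon as $w$ vanishes on a nonempty open set (see, e.g., \cite{JK}).

Suppose that $B_{2r}\subset D$. We apply Caccioppoli's inequality on balls with center $(y_0,z_0)\in B_r\setminus\Pi$ and radii $|z_0|/4$ and $|z_0|/2$, and sum over a cover with bounded overlap. This gives
\begin{equation}\label{cacc}
\int_{B_r\setminus\Pi}|z|^{b}|\nabla w|^2\le C\int_{B_{2r}}|z|^{b-2}|w|^2,\qquad b\in\{0,2\},
\end{equation}
where $C$ depends only on $N$ and $\lambda$.

\begin{theorem}\label{sucp}
Let $\lambda\le\lambda_c$ and let $w$ satisfy \eqref{E}. If $\|w\|_{L^2(B_r)}=O(r^m)$ as $r\to0^+$ for every $m$, then $w=0$ in $D$.
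\end{theorem}

\begin{proof}
The usual absorption argument fails at $\lambda=\lambda_c$. We use instead the Hermitian form
\[
\mathfrak q_\tau(f,g):=\int_{\R^N\setminus\Pi}|\bx|^{-2\tau}\Big(|z|^2\Delta f\,\overline{\Delta g}-\lambda_c^2|z|^{-2}f\overline g\Big)\,d\bx,
\]
with $\tau$ as in Proposition \ref{carl}. It is nonnegative on $C_0^\infty(\R^N\setminus\Pi)$.

Fix $R$ with $B_{2R}\subset D$. By \eqref{cacc}, $\nabla w\in L^2(B_R\setminus\Pi)$. Let $0\le\chi_\varepsilon\le1$ be a standard cutoff function supported in $\{\varepsilon<|\bx|<R\}$, equal to $1$ on $\{2\varepsilon\le|\bx|\le R/2\}$, and independent of $\varepsilon$ outside $B_{R/2}$. Put $w_\varepsilon=\chi_\varepsilon w$.

Cutting $w_\varepsilon$ off at distance $\delta$ from $\Pi$ changes it, in the norm $\||z|^{-1}f\|+\||z|\Delta f\|$, by at most
\[
C\big\||z|^{-1}|w_\varepsilon|+|\nabla w_\varepsilon|+|z||\Delta w_\varepsilon|\big\|_{L^2(\{0<|z|<2\delta\})},
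\]
which tends to $0$ with $\delta$. After mollification, we see that $\mathfrak q_\tau$ is nonnegative on the span of $w_\varepsilon$ and $C_0^\infty(\R^N\setminus\Pi)$.

Let $h_\varepsilon=2\nabla\chi_\varepsilon\cdot\nabla w+w\Delta\chi_\varepsilon$. Since $|z|^2|\Delta w|\le\lambda_c|w|$, we have
\[
\mathfrak q_\tau(w_\varepsilon,w_\varepsilon)\le\int|\bx|^{-2\tau}\big(2\lambda_c|w||h_\varepsilon|+|z|^2|h_\varepsilon|^2\big)\,d\bx.
\]
By the Cauchy--Schwarz inequality and \eqref{cacc}, the contribution of $B_{2\varepsilon}$ is at most $C\varepsilon^{-2\tau-2}\|w\|_{L^2(B_{4\varepsilon})}$, which tends to $0$. Hence, with $C$ independent of $\tau$,
\begin{equation}\label{small}
\limsup_{\varepsilon\to0^+}\mathfrak q_\tau(w_\varepsilon,w_\varepsilon)\le C(R/2)^{-2\tau}.
\end{equation}

Fix $\varphi\in C_0^\infty(B_{R/4}\setminus\Pi)$ and let $g_\tau=|\bx|^{2\tau}\varphi$. Then
\[
|\bx|^{-2\tau}\Delta g_\tau=\Delta\varphi+4\tau|\bx|^{-2}\,\bx\cdot\nabla\varphi+2\tau(2\tau+N-2)|\bx|^{-2}\varphi.
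\]
Consequently, $\mathfrak q_\tau(g_\tau,g_\tau)\le C\tau^4(R/4)^{2\tau}$. Moreover, for small $\varepsilon$, the quantity $P_\varphi(\tau):=\mathfrak q_\tau(w_\varepsilon,g_\tau)$ is independent of $\varepsilon$ and is a polynomial in $\tau$. The Cauchy--Schwarz inequality for $\mathfrak q_\tau$ and \eqref{small} give $|P_\varphi(\tau)|^2\le C\tau^44^{-\tau}$ along a sequence $\tau\to\infty$. Thus $P_\varphi\equiv0$.

The coefficient of $\tau^2$ in $P_\varphi$ is $4\int|z|^2|\bx|^{-2}\Delta w\,\overline\varphi$. As $\varphi$ is arbitrary, $\Delta w=0$ in $B_{R/4}\setminus\Pi$. It follows that $0=P_\varphi=-\lambda_c^2\int|z|^{-2}w\overline\varphi$. Hence $w=0$ in $B_{R/4}$, and therefore in $D$.
\end{proof}

\begin{remark}
The constant in \eqref{C} is optimal. If a larger one were admissible along any sequence $\tau\to\infty$, the above proof would contradict Theorem \ref{thm2}.
\end{remark}

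\subsection{Uniqueness from a segment of the axis}
If $w$ vanishes to infinite order along the axis, no restriction on $\lambda$ is needed. This is a unique continuation property at the boundary of the hyperbolic plane, of the type established by Mazzeo \cite{Ma}; see \cite{BGM} for a related parabolic result. We include a direct proof.

\begin{proposition}\label{axis}
Let $d=1$, let $\lambda$ be arbitrary, and let $w$ satisfy \eqref{E}. If $|z|^{-m}w\in L^2(D)$ for every $m$, then $w=0$ in $D$.
\end{proposition}

\begin{proof}
Let $B_{2R}\subset D$. On $B_R\setminus\Pi$ we use the coordinates $\varrho>0$, $s\in\R$ and $z/|z|\in\Sp^{k-1}$, where
\[
y+\ii|z|=R\tanh\frac{s+\ii\phi}{2},\qquad \sin\phi=\frac1{\cosh\varrho},\qquad 0<\phi<\frac\pi2.
\]
Then $|z|^{-2}(dy^2+d|z|^2)=d\varrho^2+\cosh^2\!\varrho\,ds^2$ and $\cosh\varrho\le R/|z|$. The function $v=(\cosh\varrho)^{1/2}|z|^{(k-1)/2}w$ satisfies $|Pv|\le\lambda|v|$, where
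\[
P=\partial_\varrho^2-\frac{\frac14-\partial_s^2}{\cosh^2\varrho}-(\nu^2-\Delta_{\Sp^{k-1}}).
\]
Also $|v|^2\,d\varrho\,ds\,dS=|z|^{-2}|w|^2\,d\bx$. Hence $e^{\tau\varrho}v\in L^2$ for every $\tau$, and $\partial_\varrho v\in L^2$ by \eqref{cacc}.

Let $\chi(\varrho)$ be smooth, with $\chi=0$ for $\varrho\le1$ and $\chi=1$ for $\varrho\ge2$. Let $\tau\in\nu+\frac12+\mathbb N$. We take the Fourier transform in $s$ and expand in spherical harmonics. Denote by $f$ and $g$ the components of $e^{\tau\varrho}\chi v$ and $e^{\tau\varrho}P(\chi v)$ with frequency $\xi$ along a harmonic of degree $\ell$. For almost every $\xi$, we have $f\in H^2(\R)$ and
\[
g=Sf-2\tau f',\qquad S=\partial_\varrho^2+\tau^2-(\ell+\nu)^2-p,\qquad p=\frac{\xi^2+\frac14}{\cosh^2\varrho}.
\]
Since $-p'\ge p$ for $\varrho\ge1$, an integration by parts gives
\[
\|g\|^2\ge\|Sf\|^2+4\tau^2\|f'\|^2+2\tau\int p|f|^2.
\]
As $|\tau^2-(\ell+\nu)^2|\ge\tau/2$, expanding $\langle Sf,f\rangle$ yields
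\[
\frac\tau2\|f\|^2\le\|Sf\|\|f\|+\|f'\|^2+\int p|f|^2\le\|g\|\|f\|+\frac1{2\tau}\|g\|^2.
\]
Thus $\tau\|f\|\le3\|g\|$. Summing over the components, we obtain
\[
\tau\|e^{\tau\varrho}\chi v\|\le3\lambda\|e^{\tau\varrho}\chi v\|+Ce^{2\tau}.
\]
Letting $\tau\to\infty$ shows that $v=0$ for $\varrho>2$. Hence $w=0$ in $D$.
\end{proof}

\section{Non-uniqueness above the threshold}\label{sec3}
In this section, we prove Theorem \ref{thm2}, with $N=n$ and $d=n-k$. As in the classical constructions \cite{Wo92,AB}, the solution passes through spherical harmonics of increasing degree as $r\to0$. To reach the exact constant, we move slowly along eigenfunctions of $A-a$ and change branch where two eigenvalues meet.

\subsection{From a path of eigenfunctions to a flat solution}
Let $0<\lambda'<\lambda$.

\begin{definition}
An \emph{arc} is a family $(\mu_p,\psi_p)$, indexed by $p$ in a compact interval, with the following properties. The number $\mu_p>0$ is smooth in $p$, and the function $\psi_p(\theta)$ is smooth in $(p,\theta)$. Each $\psi_p$ is nonzero almost everywhere on $\Sp$. Finally,
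\[
(A-a_p)\psi_p=\mu_p^2\psi_p,\qquad |a_p|\le\min\{C,\lambda'|\theta_z|^{-2}\},
\]
for some complex functions $a_p$ and some constant $C$ depending on the arc. A \emph{chain} is an infinite sequence of arcs, each starting where the previous one ends, along which $\mu\to\infty$.
\end{definition}

\begin{proposition}\label{glue}
If a chain exists, then there are $V$ and $w$ with the properties in the first assertion of Theorem \ref{thm2}. They are real if all the functions $\psi_p$ are real.
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate solution.} Dividing $\psi_p$ by its $H^N(\Sp)$ norm, we may assume that the $\psi_p$ are uniformly bounded. We parametrize each arc by $[0,1]$ so that it is constant near both ends.

Split $[0,\infty)$ into consecutive intervals $S_0,S_1,\dots$, whose lengths $L_j\ge1$ will be chosen later. We run through the $j$th arc on $S_j$ by an affine change of parameter, and extend by constants to $s<0$. This half-line is treated below as part of $S_0$. We obtain smooth functions $\mu(s)$ and $\Psi(s,\theta)$, and a locally bounded measurable function $a=(A-\mu^2)\Psi/\Psi$. For any $\Phi$,
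\begin{equation}\label{conj}
(\partial_s^2-A+a)\big(e^{-\int_0^s\mu}\Phi\big)=-e^{-\int_0^s\mu}\mathcal L\Phi,
\end{equation}
where
\[
\mathcal L:=-\partial_s^2+2\mu\partial_s+\mu'+A-a-\mu^2.
\]
The error $\mathcal R:=\mathcal L\Psi=(-\partial_s^2+2\mu\partial_s+\mu')\Psi$ satisfies $|\mathcal R|\le C_j/L_j$ on $S_j\times\Sp$. Here and below, constants indexed by $j$ do not depend on the lengths.

\emph{Step 2: moving the error away from the zeros of $\Psi$.} On $S_j\times\Sp$, set
\[
b=M_j\mathbf 1_{\{|\Psi|\ge\delta_j\}},\qquad M_j=3+\sup_{S_j\times\Sp}\big(|a|+\mu^2+2\mu\big).
\]
By compactness, the measure of $\{|\psi_p|<\delta\}$ tends to $0$ with $\delta$, uniformly along each arc. By the H\"older and Sobolev inequalities, we can thus fix $\delta_j\in(0,1)$, independent of the lengths, such that
\[
M_j\int_{\{|\Psi(s,\cdot)|<\delta_j\}}|f|^2\le\frac12\|f\|_{H^1(\Sp)}^2,\qquad s\in S_j,\quad f\in H^1(\Sp).
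\]
In particular, $b(s,\cdot)\not\equiv0$. For every $s$, it follows that
\begin{equation}\label{coer}
\re\langle(A-a-\mu^2+b)f,f\rangle\ge\tfrac12\|\nabla f\|^2+(2+2\mu)\|f\|^2.
\end{equation}

The operator $2\mu\partial_s+\mu'$ is skew-symmetric. By the Lax--Milgram theorem, the equation
\begin{equation}\label{corr}
(\mathcal L+b)\phi=-\mathcal R
\end{equation}
therefore has a solution in $H_0^1((-R,R)\times\Sp)$ for every $R$. Fix $s_*\in\R$, put $g(s)=-|s-s_*|$, test \eqref{corr} with $e^{2g}\phi$, and take real parts. The terms $-\partial_s^2+2\mu\partial_s+\mu'$ contribute
\[
\|\partial_s(e^g\phi)\|^2-\|e^g\phi\|^2-2\int\mu g'|e^g\phi|^2.
\]
Hence \eqref{coer} gives
\begin{equation}\label{agmon}
\|e^{-|s-s_*|}\phi\|\le\|e^{-|s-s_*|}\mathcal R\|.
\end{equation}

Let $1\ge\eta_0\ge\eta_1\ge\cdots>0$, and choose $L_j$ so large that $C_j/L_j\le\eta_{j+1}$ and $e^{-L_j}\le\eta_{j+1}$. Let $s_*\in S_j$. On the intervals $S_i$ with $i\ge j-1$, we have $|\mathcal R|\le\eta_j$. On the others, $|\mathcal R|\le1$ and $|s-s_*|\ge L_{j-1}$. So the right-hand side of \eqref{agmon} is at most $C\eta_j$, uniformly in $R$.

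Taking a weak limit as $R\to\infty$, we obtain a solution of \eqref{corr} on $\R\times\Sp$ with the same bounds. On $\{|s-s_*|<1\}$, the coefficients of $\mathcal L+b$ are bounded independently of the lengths, and $|\mathcal R|\le\eta_j$. Interior $W^{2,q}$ estimates show that $\phi\in C^1$ and $|\phi|\le C_j'\eta_j$ on $S_j\times\Sp$. Since $C_j'$ does not depend on the lengths, we can fix the $\eta_j$ beforehand so that
\begin{equation}\label{tiny}
|\phi|\le\frac{\delta_j}2\min\Big\{1,\frac{\lambda-\lambda'}{M_j}\Big\}\qquad\text{on }S_j\times\Sp.
\end{equation}

\emph{Step 3: the solution.} The function $\Phi=\Psi+\phi$ is bounded and satisfies $\mathcal L\Phi=-b\phi$. At points of $S_j\times\Sp$ where $b\ne0$, \eqref{tiny} gives $|\Phi|\ge\delta_j/2$ and $|b\phi/\Phi|\le\lambda-\lambda'$. We interpret $b\phi/\Phi$ as $0$ elsewhere, and set
\[
w=r^{-(N-2)/2}e^{-\int_0^s\mu}\,\Phi,\qquad V=r^{-2}\Big(a-\frac{b\phi}{\Phi}\Big).
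\]
Then $V$ satisfies \eqref{V}. By \eqref{polar} and \eqref{conj}, $-\Delta w-Vw=0$ in $\R^N\setminus\{0\}$. The function $w$ is not identically zero on any sphere centered at $0$. Since $\mu(s)\to\infty$, we have $w=O(r^m)$ for every $m$.

As $|z|^{-2}$ is locally integrable, \eqref{cacc} gives $\nabla w\in L^2_{\rm loc}(\R^N)$. Cutting off near the origin now shows that $w\in H^1_{\rm loc}(\R^N)$ and that the equation holds in $\R^N$. If $\Psi$ is real, so are $a$, $\phi$, $w$ and $V$.
\end{proof}

\subsection{Crossing of eigenvalues}
We need three standard facts. The first is Hardy's inequality on the sphere \cite[Lemma 2.1]{FFT}: $A\ge\nu^2|\theta_z|^{-2}$ as forms on $H^1(\Sp)$.

The second comes from separation of variables. For $\alpha<\nu^2$, a complete system of eigenfunctions of $A-\alpha|\theta_z|^{-2}$ is given by
\[
|\theta_z|^{\nu_\ell(\alpha)-\nu}\,Y_\ell\Big(\frac{\theta_z}{|\theta_z|}\Big)\,Z_j(\theta_y)\,P_q^{(\nu_\ell(\alpha),\,j+d/2-1)}(1-2|\theta_z|^2).
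\]
Here $Y_\ell$ is a spherical harmonic of degree $\ell$, $Z_j$ is a homogeneous harmonic polynomial of degree $j$ on $\R^d$, and $P_q$ is a Jacobi polynomial. We call $m=\ell+j+2q$ the \emph{label}. The eigenfunction has parity $(-1)^m$ under $\theta\mapsto-\theta$, and its eigenvalue is $\mu^2$ with
\begin{equation}\label{mu}
\mu=m+\frac d2+\nu_\ell(\alpha)-\ell.
\end{equation}
For $\alpha=0$, these are the spherical harmonics of degree $m$ on $\Sp$. Let $\mathcal H_\ell\subset L^2(\Sp)$ be the sector corresponding to a fixed $\ell$. In $\mathcal H_\ell$, the description remains valid for all $\alpha<(\ell+\nu)^2$.

The third is Rellich's theorem \cite[Theorem VII.3.9]{Ka}. Let $a$ be smooth and real on $\Sp$. Then $A-pa$, $p\in[0,1]$, has an orthonormal basis of real eigenfunctions $\psi(p)$ which, together with their eigenvalues $\kappa(p)$, are analytic in $p$. They are smooth in $(p,\theta)$ by elliptic regularity. The same holds within each parity class if $a$ is even, and within each $\mathcal H_\ell$ if $a$ depends only on $|\theta_z|$. We call $(\kappa,\psi)$ a \emph{branch} of $a$. Its \emph{degree} is that of the spherical harmonic $\psi(0)$.

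\begin{proposition}\label{cross}
Let $\lambda>\lambda_c$, and assume one of the following:
\begin{itemize}
\item[(a)] $k\ge4$;
\item[(b)] $d=1$ and $\lambda>k-3$.
\end{itemize}
Then there is $\lambda'<\lambda$ with the following property. For every large $m$, there are smooth real functions $a_1,a_2$ with $|a_i|\le\lambda'|\theta_z|^{-2}$, a branch $(\kappa_1,\psi_1)$ of $a_1$ of degree $m$, a branch $(\kappa_2,\psi_2)$ of $a_2$ of degree larger than $m$, and $p_0\in(0,1)$ such that
\[
\kappa_1(p_0)=\kappa_2(p_0),\qquad \psi_1(p_0)\perp\psi_2(p_0),\qquad \kappa_1,\kappa_2\ge m^2\ \text{ on }[0,p_0].
\]
One can take $a_1=a_2$ in case \textup{(b)}, and also in case \textup{(a)} if $d\ge2$.
\end{proposition}

\begin{proof}
\emph{Case} (a). Choose $\lambda_c<\lambda'<\min\{\lambda,\nu^2\}$ so that $\nu'_\pm:=\sqrt{\nu^2\pm\lambda'}$ satisfy $1<\nu_+'-\nu_-'<2$. Set
\[
I_m:=m+\frac d2+[\nu_-',\nu_+'].
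\]
Consecutive intervals overlap, while $I_m$ and $I_{m+2}$ are separated by a fixed positive distance.

Let $a$ be smooth, real and even, with $|a|\le\lambda'|\theta_z|^{-2}$. Fix a parity class. By \eqref{between} and \eqref{mu}, the $j$th eigenvalues of $A+\lambda'|\theta_z|^{-2}$ and $A-\lambda'|\theta_z|^{-2}$ in this class have their square roots in the same interval $I_m$, with $m$ of that parity. By the min-max principle, so does the $j$th eigenvalue of $A-pa$. By continuity, a branch of this parity therefore satisfies
\begin{equation}\label{stay}
\sqrt{\kappa(p)}\in I_m\ \text{ for all }p\in[0,1],\quad\text{where $m$ is its degree.}
\end{equation}

We shall locate eigenvalues with quasimodes. Suppose that $\varphi\in H^1(\Sp)$ has a definite parity, that $\|\varphi\|=1$, and that for some $\mu>0$,
\[
(A-a-\mu^2)\varphi=g+|\theta_z|^{-1}h,\qquad g,h\in L^2(\Sp).
\]
Let $\Lambda=(A-a)^{1/2}$. Hardy's inequality gives $\||\theta_z|^{-1}\Lambda^{-1}\|\le(\nu^2-\lambda')^{-1/2}$. Applying $(\Lambda+\mu)^{-1}$ to the equation, we find
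\begin{equation}\label{quasi}
\|(\Lambda-\mu)\varphi\|\le\mu^{-1}\|g\|+(\nu^2-\lambda')^{-1/2}\|h\|.
\end{equation}
So $\Lambda$ has an eigenvalue, in the parity class of $\varphi$, within this distance of $\mu$.

Put $\alpha_1=-\lambda'$ and $\alpha_2=\lambda'$. For $i=1,2$, take the eigenfunction on $\Sp^k\subset\R\times\R^k$ with $\alpha=\alpha_i$, $\ell=0$ and label $m+i-1$. Extend it to a homogeneous solution $W_i$ of $\Delta W_i+\alpha_i|z|^{-2}W_i=0$ in $\R^{1+k}$, of degree $\gamma_i=m+O(1)$. Let $\varphi_i$ be the normalized restriction to $\Sp$ of $W_i(y_i,z)$ if $d\ge2$, and of $W_i(y,z)$ if $d=1$. Then $\varphi_i$ has parity $(-1)^{m+i-1}$, and
\[
(A-\alpha_i|\theta_z|^{-2})\varphi_i=\mu_i^2\varphi_i,\qquad \mu_1=\max I_m,\qquad \mu_2=\min I_{m+1}.
\]
By Hardy's inequality, $\||\theta_z|^{-1}\varphi_i\|\le Cm$.

If $d=1$, let $\beta_i=\alpha_i$. If $d\ge2$, let $\beta_1=\beta_2$ be a fixed smooth even function with values in $[-\lambda',\lambda']$, equal to $\alpha_1$ on $\{|\theta_{y_1}|\ge0.8\}$ and to $\alpha_2$ on $\{|\theta_{y_2}|\ge0.8\}$. These two closed sets are disjoint. We claim that, as $m\to\infty$,
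\begin{equation}\label{err}
(\alpha_i-\beta_i)|\theta_z|^{-2}\varphi_i=g_i+|\theta_z|^{-1}h_i,\qquad \|g_i\|=O(1),\quad\|h_i\|=o(1).
\end{equation}

This is trivial if $d=1$. If $d\ge2$, let $g_i$ be the part of the left-hand side supported in $\{|\theta_z|\ge0.3\}$. The remainder is supported where $R:=|(\theta_{y_i},\theta_z)|<0.9$. Write a point of $\Sp$ as $(R\omega,\sqrt{1-R^2}\,\omega')$, with $\omega\in\Sp^k$ and $\omega'\in\Sp^{d-2}$. The surface measure is $R^k(1-R^2)^{(d-3)/2}\,dR\,d\omega\,d\omega'$, and $|\theta_z|^{-1}\varphi_i$ is $R^{\gamma_i-1}$ times a function of $\omega$. Hence the region $R<0.9$ carries an exponentially small fraction of its norm. Thus $\|h_i\|\le Cme^{-cm}$, which proves \eqref{err}.

Now set $a_i=\beta_i/(|\theta_z|^2+\varepsilon)$. For fixed $m$, dominated convergence gives
\[
\big\||\theta_z|\big(\beta_i|\theta_z|^{-2}-a_i\big)\varphi_i\big\|\to0\qquad\text{as }\varepsilon\to0^+.
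\]
We choose $\varepsilon=\varepsilon(m)$ so that these norms are at most $1/m$. By \eqref{quasi} and \eqref{err}, $a_i$ has a branch $(\kappa_i,\psi_i)$ with the parity of $\varphi_i$ and with $\sqrt{\kappa_i(1)}=\mu_i+o(1)$. By \eqref{stay}, the two branches have degrees $m$ and $m+1$ for large $m$, and $\kappa_i\ge m^2$. In particular, $\kappa_1(0)<\kappa_2(0)$.

On the other hand, $\mu_1-\mu_2=\nu_+'-\nu_-'-1>0$, so $\kappa_1(1)>\kappa_2(1)$ for large $m$. Hence the eigenvalues meet. The eigenfunctions are orthogonal because their parities differ.

\emph{Case} (b). If $k\in\{3,4\}$, then $\lambda>\nu^2$, and we choose $\nu^2<\lambda'<\lambda$. If $k\ge5$, we choose $k-3<\lambda'<\min\{\lambda,\nu^2\}$. For large $m$, let $\kappa_*=(\nu_m(\lambda')+\frac12)^2\ge m^2$. By \eqref{mu},
\begin{equation}\label{high}
A-\lambda'|\theta_z|^{-2}\ge\kappa_*\qquad\text{on }\mathcal H_m.
\end{equation}
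We claim that the form $A-\lambda'|\theta_z|^{-2}-\kappa_*$ is negative definite on a subspace of $\mathcal H_0\cap H^1(\Sp)$ of dimension $m+2$.

For $k\ge5$, we have $\nu_0(\lambda')<\nu-1$ and $\nu_m(\lambda')=m+\nu+o(1)$. By \eqref{mu}, the eigenfunctions with $\ell=0$ and labels $0,\dots,m+1$ span such a subspace.

For $k\in\{3,4\}$, the optimality of Hardy's constant provides $f\in C_0^\infty(0,\infty)$ with
\[
\int_0^\infty\big(|f'|^2-\lambda'r^{-2}|f|^2\big)r^{k-1}\,dr<0.
\]
By scaling, the form $A-\lambda'|\theta_z|^{-2}$ is negative on $f(|\theta_z|/\delta)$ for all small $\delta$. We take $m+2$ such functions with disjoint supports. This proves the claim.

Let $a_1=a_2=\lambda'/(|\theta_z|^2+\varepsilon)$. For small $\varepsilon$, the form $A-a_2-\kappa_*$ is still negative definite on this finite-dimensional subspace. So at least $m+2$ branches in $\mathcal H_0$ end below $\kappa_*$. Since $d=1$, only $m+1$ branches in $\mathcal H_0$ have degree at most $m$. Hence some branch $(\kappa_2,\psi_2)$ in $\mathcal H_0$ has degree larger than $m$ and satisfies $\kappa_2(1)<\kappa_*$.

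Let $(\kappa_1,\psi_1)$ be a branch of degree $m$ in $\mathcal H_m$. By \eqref{high}, $\kappa_1\ge\kappa_*$ on $[0,1]$. It remains to take for $p_0$ the first point where $\kappa_1=\kappa_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Assume first that (a) or (b) holds. Starting from a nonzero real spherical harmonic of large degree $m$, we follow four arcs provided by Proposition \ref{cross}.
\begin{enumerate}
\item With $a=0$, we move to $\psi_1(0)$ through nonzero real harmonics of degree $m$.
\item We follow $\psi_1(p)$ from $p=0$ to $p=p_0$.
\item With $\mu^2=\kappa_1(p_0)$, we follow
\[
\psi=\cos\sigma\,\psi_1(p_0)+\iota\sin\sigma\,\psi_2(p_0),\qquad0\le\sigma\le\frac\pi2,
\]
where $\iota=1$ if $a_1=a_2$, and $\iota=\ii$ otherwise.
\item We follow $\psi_2(p)$ back from $p=p_0$ to $p=0$.
\end{enumerate}
In the third step, if $a_1=a_2$, then $\psi$ is a nonzero eigenfunction of $A-p_0a_1$. Otherwise, taking real and imaginary parts gives
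\[
|(A-\mu^2)\psi|\le\max\{|a_1|,|a_2|\}\,|\psi|.
\]
An eigenfunction for a smooth potential is smooth and vanishes only to finite order, so its zero set has measure zero. Hence all four steps are arcs.

Along these arcs $\mu\ge m$, and they end at a real harmonic of degree larger than $m$. Iterating, we obtain a chain, which is real if $a_1=a_2$ at each stage. Proposition \ref{glue} then gives $V$ and $w$.

The only remaining case is $k=3$ and $d\ge2$. There we take the real example for $d=1$, and regard it as independent of $y_2,\dots,y_d$.
\end{proof}

\section{Strong uniqueness for the singular Schr\"odinger equation}\label{sec4}

\subsection{Uniqueness from a singular point}
We use the transform of \cite{IY,Ch}, with a power series kernel as in \cite{MRR}.

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\psi\in C_0^\infty(0,T)$ satisfy $|\psi^{(j)}|\le C^{j+1}(j!)^{3/2}$ for some $C$ and all $j$. Such functions are dense in $L^2(0,T)$. The series
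\[
\mathcal K(\sigma,t)=\sum_{j\ge0}\frac{\sigma^{2j}}{(2j)!}(\ii\partial_t)^j\psi(t)
\]
defines a smooth function supported in $\R\times\operatorname{supp}\psi$, and $\partial_\sigma^2\mathcal K=\ii\partial_t\mathcal K$. On $D=(-1,1)\times\Omega$, set
\[
w(\sigma,x)=\int_0^T\mathcal K(\sigma,t)u(t,x)\,dt.
\]
In the sense of distributions on $\{z\ne0\}$,
\[
(\Delta_x+V)w=\int_0^T\mathcal K\,\ii\partial_tu\,dt=-\int_0^T(\ii\partial_t\mathcal K)\,u\,dt=-\partial_\sigma^2w.
\]
Moreover, $|w(\sigma,x)|\le C\|u(\cdot,x)\|_{L^2(0,T)}$. Thus $w$ satisfies \eqref{E} with $d=n-k+1$, and with the same $k$ and $\lambda$.

If $\lambda\le\lambda_c(k)$, then \eqref{flat} and Theorem \ref{sucp} give $w=0$. If $k=n$, then $d=1$ and $z=x$. Summing \eqref{flat} over dyadic shells shows that $|z|^{-m}w\in L^2(D)$ for all $m$, so $w=0$ by Proposition \ref{axis}.

In both cases, $\sigma\mapsto w(\sigma,\cdot)$ is continuous with values in $L^2(\Omega)$. At $\sigma=0$ we obtain $\int_0^T\psi(t)u(t,\cdot)\,dt=0$. By density, $u=0$ in $Q$.
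\end{proof}

\subsection{Application to an inverse source problem}
Let $\rho\in C^1[0,T]$ be given, with $\rho(0)\ne0$. We consider an unknown $f\in L^2(\Omega)$, and $u\in C([0,T];L^2(\Omega))$ with $u/|z|\in L^2(Q)$, such that
\begin{equation}\label{ISP}
\begin{cases}\ii\partial_tu-\Delta u-Vu=f(x)\rho(t)&\text{in }(0,T)\times(\Omega\setminus\Pi),\\ u(0,\cdot)=0&\text{in }\Omega.\end{cases}
\end{equation}
In \cite{Ch}, the factor $f$ is determined by the values of $u$ on $(0,T)\times\omega$. For observation at a singular point, the threshold is again $\lambda_c(k)$.

\begin{theorem}
Under the assumptions of Theorem \ref{thm1} on $k$, $\lambda$ and $V$, conditions \eqref{ISP} and \eqref{flat} imply $f=0$. If $k<n$ and $\lambda>\lambda_c(k)$, this implication fails for some $V$ satisfying \eqref{V}.
\end{theorem}

\begin{proof}
As in \cite{IY}, let $Jv=\rho(0)v+\rho'*v$, where $*$ denotes convolution on $(0,t)$. Then $J1=\rho$, and $J^{-1}v=\rho(0)^{-1}v+g*v$ for a continuous kernel $g$.

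Since $u(0,\cdot)=0$, the equation in \eqref{ISP} persists when $u$ and $\rho$ are extended by zero to $t<0$. Convolution in time commutes with the equation. Hence $U=J^{-1}u\in C([0,T];L^2(\Omega))$ satisfies $U(0,\cdot)=0$ and
\[
\ii\partial_tU-\Delta U-VU=f,\qquad \|U(\cdot,x)\|_{L^2(0,T)}\le C\|u(\cdot,x)\|_{L^2(0,T)}.
\]
For $0<h<T$, Theorem \ref{thm1} applies to $U(t+h,x)-U(t,x)$ on $(0,T-h)\times\Omega$. Thus $U$ is independent of $t$, so $U=0$ and $f=0$.

For the second assertion, take $V$ and $w$ from Theorem \ref{thm2}, and set $f=\ii w$ and $u(t,x)=w(x)\int_0^t\rho$.
\end{proof}

\section{Conclusion}
For time-independent potentials satisfying \eqref{V}, we have determined when the open observation set of \cite{Ch} can be replaced by infinite-order vanishing at one singular point. For an isolated pole this is always possible. For a singular subspace of positive dimension and codimension $k\ge3$, it is possible for all complex potentials in the class exactly when $\lambda\le\lambda_c(k)$. In particular, Pan's theorem does not extend to cylindrical potentials of arbitrary size. For $k\ge4$, the finite vanishing order given by \cite{FFT} does not follow from a subcritical bound on $|V|$ alone.

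Two questions are not settled here. First, for real potentials our results give the same threshold when $k=3$ or $\dim\Pi\ge2$, but they leave open the range $\lambda_c(k)<\lambda\le k-3$ when $\Pi$ is a line and $k\ge4$. Second, for many-body potentials, which are singular on several intersecting subspaces, Theorem \ref{thm2} gives a necessary condition on each coupling bound. We do not know the optimal joint condition.

\end{document}
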